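# NO PRIVATE CLASS-SEPARATING PROJECTION IS MORE REPRODUCIBLE THAN A RANDOM ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise worst-case ratio analysis projects $C$ classes into $m$ dimensions and scores each pair by a ratio of between-class to within-class scatter. Entropic smoothing has been proposed to steady this problem against privacy noise. We ask how closely two independent runs can be made to agree on the ratios, by that smoothing or by any other means. Our only utility requirement is that no two class means be merged. For isotropic classes, large ambient dimension and $m$ up to a constant fraction of $C$, the best factor of agreement that can be guaranteed with any fixed probability is

$$1+\Theta\Big(C^{4/m}\min\Big\{1,\sqrt{\log(C/m)/m}\Big\}\Big).$$

The lower bound covers every post-processing of Gaussian-perturbed statistics, at every privacy budget. It also covers every algorithm trained twice on fresh Gaussian samples of any size. For $m\le C^{0.99}$ it is attained, up to a constant, by ignoring the data and drawing a new random projection in each run. In the plane the factor is of order $C^2$, and a factor close to one requires the Johnson–Lindenstrauss dimension, although no distance has to be preserved.

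## 1 INTRODUCTION

The differences of $C$ class means span at most $C-1$ dimensions. Below that dimension a projection has to decide which pairs of classes to shorten. Pairwise worst-case ratio analysis (PWCRA) decides by maximizing the smallest pairwise scatter ratio [16]. The method ESRA of [1] replaces the minimum by a log-sum-exp function, and its private version, DP-ESRA, runs on class statistics perturbed by Gaussian noise.

One argument given in [1] for the smoothing is stability: at a fixed projection, the softmax weights of the pairs move little when the statistics move little. However, the projection itself also responds to the noise. Suppose that two analysts run the private method on the same data. Will they find the same pairs well separated and the same pairs poorly separated?

Near a tie between optimal projections they may not, and one might hope to repair this by a warmer temperature, a regularizer or careful tie-breaking. Earlier results do not say how much such repairs can achieve. Topological arguments show that various fitting methods are discontinuous [6, 15], and that identical outputs cannot always be expected [3, 4], but they do not bound the change in the pairwise ratios. Lower bounds for dimension reduction [2, 13] concern maps that preserve distances, whereas a discriminant projection may distort them freely. Appendix D discusses this literature.

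We determine the optimum over all methods. The contributions are the following.

(i) **A sharp rate of reproducibility.** We prove matching lower and upper bounds, with constants uniform in $C$ and $m$.

(ii) **A reduction that needs no fidelity.** A fixed-point argument finds an input on which a given method, averaged over its randomness, favours no direction of a point set that we prescribe.

(iii) **Consequences for smoothing.** The same factor limits DP-ESRA at every temperature and budget. It also appears as a jump in the ratios of every deterministic solver that keeps the classes apart.

**Notation.** The Stiefel manifold is $\mathcal S=\{T\in\mathbb R^{d\times m}:T^TT=I_m\}$, and $K=C(C-1)/2$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\Pi_N$ is the orthogonal projector onto $N$. For $H\succeq0$ we put $\bar H=H/\operatorname{tr}H$, with $\bar 0=0$. A *difference* of a set $Y$ is a vector $y-y'$ with distinct $y,y'\in Y$. The letter $n$ denotes an auxiliary dimension.

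## 2 PROBLEM FORMULATION

### 2.1 Ratios and procedures

Let $\Omega$ be the set of tuples $x=(x_1,\dots,x_C)$ of distinct class means in $\mathbb R^d$. We give each class the within-class scatter $\frac s2I_d$, for an arbitrary fixed $s>0$. The PWCRA ratios are then

$$r_{ij}(T;x)=\frac{\|T^T(x_i-x_j)\|^2}{sm}.\tag{1}$$

A lower bound for these inputs also applies to methods that accept general scatters.

**Definition 2.1 (Procedure).** A *procedure* on $\mathcal X\subseteq\Omega$ assigns to each $x\in\mathcal X$ a random $T\in\mathcal S$, in such a way that the law of $TT^T$ is weakly continuous in $x$.

The definition asks for no continuity of the solver, as two examples show.

- **Privatized statistics.** Form class $k$ by translating by $x_k$ a fixed centred set of records with scatter $\frac s2I_d$. Add Gaussian noise to the class counts, sums and second moments, and apply any measurable, possibly randomized, post-processing. DP-ESRA has this form.
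- **Fresh samples.** Apply any measurable, possibly randomized, algorithm to a fixed number of samples from each $\mathcal N(x_k,\frac s2I_d)$. Here (1) is the population ratio.

In both cases the solver receives a Gaussian vector with fixed covariance and with mean continuous in $x$. The law of that vector, and hence of the output, is continuous in total variation.

### 2.2 Agreement of two runs

**Definition 2.2 (Reproducibility).** Two lists $(r_z)$ and $(r'_z)$ of nonnegative numbers *$J$-agree* if, for some $\lambda>0$,

$$J^{-1}\lambda r'_z<r_z<J\lambda r'_z\qquad\text{for all }z.\tag{2}$$

A procedure is *$(J,\beta)$-reproducible* on $\mathcal X$ if, at each $x\in\mathcal X$, the ratios of two independent runs $J$-agree with probability greater than $\beta$.

The factor $\lambda$ forgives a common change of scale. The strict inequalities force both worst-case ratios to be positive. Some such condition is needed, since a constant projection repeats itself perfectly but merges classes on some inputs.

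## 3 THE OPTIMAL RATE OF REPRODUCIBILITY

Put

$$\Psi=\Psi(C,m)=C^{4/m}\min\Big\{1,\sqrt{\log(C/m)/m}\Big\}.$$

**Theorem 3.1 (Optimal rate).** *Fix $\beta\in(0,1)$. There are $c,c'>0$, depending only on $\beta$, such that the following hold whenever $1\le m\le cC$.*

*(i) If $d>9m/\beta$, there is a compact $\mathcal X\subset\Omega$ such that no procedure is $(1+c\Psi,\beta)$-reproducible on any dilate $\Lambda\mathcal X$, $\Lambda>0$.*

*(ii) If $m\le C^{0.99}$, the uniformly random projection is $(1+c'\Psi,\beta)$-reproducible on $\Omega$.*

*(iii) If $m>C^{0.99}$ and $d\ge2C$, some procedure is $(1+c'\Psi,\beta)$-reproducible on $\Omega$.*

Part (i) is proved in Appendix B and the other parts in Appendix C. The order is the same for $\beta=0.01$ and $\beta=0.99$. For small $\epsilon$ and $m\le cC$, agreement within $1+\epsilon$ requires $m\gtrsim\epsilon^{-2}\log(C/m)$. By contrast, every $J>1$ is attainable once $m\ge C-1$ (Appendix C).

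### 3.1 Reduction to a random quadratic form

No single input is hard for all procedures, because a procedure can be deterministic near any given input. We therefore use a family of inputs indexed by

$$\mathcal D=\{A\in\mathbb R^{n\times n}:A=A^T\succeq0,\ \operatorname{tr}A=1\}.$$

**Lemma 3.2 (Isotropic point).** *Let $\Phi$ be a continuous map from $\mathcal D$ to the positive semidefinite $n\times n$ matrices, with $\ker A\subseteq\ker\Phi(A)$ for all $A$. Then some $\Phi(A)$ is a multiple of $I_n$ (Appendix A).*

We would like to use the means $Ay$, with $y$ in a prescribed finite set $Y$. These collide for some singular $A$. We therefore take several rotated copies of $Y$ and lift colliding points into an extra dimension. A nonzero $A$ cannot cause many independent collisions in all copies at once.

For a subspace $F$, let $Y_F=\{y\in Y:(y+F)\cap Y=\{y\}\}$. Given an integer $L\ge1$, call $F$ *small* if it is spanned by at most $(n-1)/L$ differences of $Y$. We identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^d$.

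**Lemma 3.3 (A family without collisions).** *Let $Y\subset\mathbb R^n$ be finite with $|Y|\ge2$, and let $C\ge L|Y|$ and $d>n$. There is a continuous map $x:\mathcal D\to\Omega$ with the following property. For each $A$ there are an orthogonal matrix $R$ and a small $F$ such that, for every difference $z$ of $Y_F$, the vector $ARz$ is a difference of two means of $x(A)$ (Appendix A).*

**Proposition 3.4 (Reduction).** *In Lemma 3.3, suppose that $|Y_F|\ge2$ for every small $F$. If some procedure is $(J,\beta)$-reproducible on $\Lambda x(\mathcal D)$, then there are a small $F$ and a random $n\times n$ matrix $H\succeq0$ of rank at most $m$ such that*

*(a) $\mathbb E\bar H\preceq I_n/n$;*

*(b) for independent copies $H,H'$, the lists $z^THz$ and $z^TH'z$, indexed by the differences $z$ of $Y_F$, $J$-agree with probability greater than $\beta$ (Appendix A).*

### 3.2 Two hard point sets

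By (a), when $n\gg m$ the form $H$ usually has little of its trace on the range of $H'$. We choose $Y$ so that (b) forces the opposite.

**Proposition 3.5 (Small target dimension).** *There is an absolute constant $a>1$ with the following property. Let $n=\lceil4m/\beta\rceil<d$, let $q\ge2$ be an integer, and let $C\ge a^nq^m$. Then the conclusion of Theorem 3.1(i) holds with $q^4/2$ in place of $1+c\Psi$ (Appendix B).*

**Proposition 3.6 (Large target dimension).** *Let $b$ be an integer with $1\le b\le m$, let $d>9m/\beta$, and let $C\ge153\,m\,9^b/\beta^2$. Then the same conclusion holds with $1+\frac\beta{100}\sqrt{b/m}$ in place of $1+c\Psi$ (Appendix B).*

## 4 CONSEQUENCES FOR PRIVACY AND SMOOTHING

Assume the hypotheses of Theorem 3.1(i), and apply it to the first example of Section 2.1. For every noise level and temperature schedule there is a dataset on which two runs of DP-ESRA $(1+c\Psi)$-agree with probability at most $\beta$.

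Poor separation is not the cause. Taking first $\Lambda$ and then $s$ small puts all records inside any prescribed clipping radius. It also makes $\mathrm{OPT}=\max_T\min_{ij}r_{ij}$ as large as we wish throughout $\Lambda\mathcal X$, because OPT is positive, continuous and proportional to $\Lambda^2/s$.

Without noise, the disagreement becomes a jump.

**Corollary 4.1 (Jumps of deterministic solvers).** *Let $1<J<1+c\Psi$. Let $T:\Lambda\mathcal X\to\mathcal S$ be any map whose attained ratios $\rho_{ij}(x)=r_{ij}(T(x);x)$ are all positive. Then there is an $x$ such that every neighbourhood of $x$ contains $x',x''$ with $\rho_{ij}(x')>J\rho_{ij}(x'')$ for some pair. For every $\tau>0$, the weights $\operatorname{softmax}(-\rho/\tau)$ are discontinuous at $x$ (Appendix C).*

A global minimizer of the smoothed objective has worst-case ratio at least $\mathrm{OPT}-\tau\log K$ [1, Proposition 3.2]. So at each temperature the corollary applies to every selection of minimizers, once $\Lambda^2/s$ is large. The stability bound of [1, Proposition 4.6] compares weights at a common projection, and it has no counterpart for the weights at the returned projection.

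## 5 LIMITATIONS

The lower bound is a worst-case statement with large constants, and we do not bound the aspect ratio of the hard inputs. The pair on which the runs disagree need not be the worst pair. The upper bounds concern isotropic classes, and the procedure of Theorem 3.1(iii) is not claimed to be private. The range $cC<m<C-1$ is left open. Finally, the runs are independent. Analysts who share a random seed, as in [9], can simply share a random projection.

## 6 CONCLUSION

We determined how well two independent runs of a class-separating method can agree on their pairwise ratios. For $m\le C^{0.99}$, no temperature, privacy budget or sample size improves on a fresh random projection by more than a constant factor in the worst case. Better agreement requires a larger target dimension or shared randomness.

# SUPPLEMENTARY MATERIAL

## A PROOFS OF THE REDUCTION RESULTS

### A.1 Proof of Lemma 3.2

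Send $A$ to the point of $\mathcal D$ nearest to $A-\Phi(A)$ in Frobenius norm. By Brouwer's theorem this map has a fixed point $A$, and there

$$\operatorname{tr}\big(\Phi(A)(A'-A)\big)\ge0\qquad\text{for all }A'\in\mathcal D.$$

This is the argument of [7]. It gives $\operatorname{tr}(\Phi(A)A)=\lambda_{\min}(\Phi(A))$, so the range of $A$ lies in the lowest eigenspace of $\Phi(A)$. If $A$ is invertible, we are done. Otherwise the lowest eigenvalue is zero. Then $\Phi(A)$ vanishes on both the range and the kernel of $A$, so $\Phi(A)=0$. ■

### A.2 Proof of Lemma 3.3

*Step 1, the rotations.* Call a subspace spanned by differences of $Y$ a flat. There are finitely many flats. Choose orthogonal matrices $R_1,\dots,R_L$ such that

$$R_1F_1+\dots+R_LF_L=\mathbb R^n\quad\text{for all flats with }\textstyle\sum_t\dim F_t\ge n.\tag{S1}$$

Independent Haar matrices do this almost surely, since a uniformly random subspace is almost surely in general position with respect to a fixed one.

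Let $\theta$ be the minimum of $\max_{z\in Z}\|Az\|$ over $A\in\mathcal D$ and over bases $Z$ of $\mathbb R^n$ consisting of vectors $R_t(y-y')$. If there is no such basis, put $\theta=1$. By compactness $\theta>0$. Define

$$F_t(A)=\operatorname{span}\{y-y':\|AR_t(y-y')\|<\theta\}.$$

By the choice of $\theta$, the spaces $R_tF_t(A)$ do not span $\mathbb R^n$. Hence (S1) gives $\sum_t\dim F_t(A)\le n-1$, and some $F_t(A)$ is small.

*Step 2, the means.* Fix distinct numbers $\nu_y\in(0,\frac12)$. For $1\le t\le L$ and $y\in Y$, put

$$\phi_{t,y}(A)=\max_{y'\ne y}\Big(1-\frac{\|AR_t(y-y')\|}{\theta}\Big)_+,\qquad x_{t,y}(A)=AR_ty+\big(t+\nu_y\phi_{t,y}(A)\big)e_{n+1}.$$

Place any remaining means at $(L+1)e_{n+1},(L+2)e_{n+1},\dots$ All means are continuous in $A$.

The coordinate $n+1$ separates different copies from each other and from the remaining means. Within a copy, if $AR_ty=AR_ty'$ and $y\ne y'$, then $\phi_{t,y}=\phi_{t,y'}=1$, and that coordinate again separates the two. Thus $x(A)\in\Omega$.

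Finally, take $t$ with $F=F_t(A)$ small, and let $R=R_t$. Every $y\in Y_F$ has $\phi_{t,y}(A)=0$. So $x_{t,y}-x_{t,y'}=AR(y-y')$ for $y,y'\in Y_F$. ■

### A.3 Proof of Proposition 3.4

Run the procedure at $\Lambda x(A)$. Let $P=TT^T$, let $P_0$ be its leading $n\times n$ block, and let $G=AP_0A$. Primes refer to an independent run. With $R$ and $F$ from Lemma 3.3, each difference $z$ of $Y_F$ corresponds to a pair of classes, for which

$$z^TR^TGRz=\|T^TARz\|^2=sm\Lambda^{-2}r_{ij}.\tag{S2}$$

In particular, agreement of the two runs implies $G,G'\ne0$.

*Step 1, a uniform cutoff.* Let $g_\eta(A)$ be the probability that the runs $J$-agree and that $\operatorname{tr}G,\operatorname{tr}G'>\eta$. These conditions define an open set of triples $(A,P,P')$, and the law of the triple is weakly continuous in $A$. By the portmanteau theorem, $g_\eta$ is lower semicontinuous. The open sets $\{g_\eta>\beta\}$ increase as $\eta\downarrow0$ and cover $\mathcal D$. By compactness, one $\eta>0$ has $g_\eta>\beta$ everywhere.

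*Step 2, the hard input.* The map

$$\Phi(A)=\mathbb E\,\frac{G}{\max\{\eta,\operatorname{tr}G\}}$$

is continuous, vanishes on $\ker A$, and has trace at most one. Lemma 3.2 therefore gives an $A$ with $\Phi(A)\preceq I_n/n$. At this $A$, put $H=R^TGR$ if $\operatorname{tr}G>\eta$, and $H=0$ otherwise. Then $\mathbb E\bar H\preceq R^T\Phi(A)R$, which gives (a). Property (b) follows from (S2) and $g_\eta(A)>\beta$. ■

## B PROOFS OF THE LOWER BOUNDS

### B.1 A covering lemma

We use the ε-net theorem [8]. For a probability measure and a family of sets of VC dimension $D$, satisfying the usual measurability conditions, some set of $O((D/\epsilon)\log(D/\epsilon))$ points meets every member of measure at least $\epsilon$. It applies to ellipsoids in $\mathbb R^n$ with $D\le\binom{n+2}2$, since they are sublevel sets of quadratic polynomials. We write $\mathbb R^\Gamma$ for the coordinate subspace indexed by $\Gamma$.

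**Lemma B.1.** *Let $m<n$. There is a set $Y_0\subset\mathbb R^n$ of size at most $a_0^n$, with $a_0$ absolute, that has the following property. For each subspace $N$ of codimension $m$ there is a set $\Gamma$ of $m$ coordinates such that every unit $u\in N$ is within $\frac12$ of a vector*

$$z=y+g\in N,\qquad y\in Y_0,\quad g\in\mathbb R^\Gamma,\quad\|g\|\le\tfrac12.$$

*Proof.* Let the columns of $V$ be an orthonormal basis of $N^\perp$. By the Cauchy–Binet formula, some $m\times m$ minor has $|\det V_\Gamma|\ge2^{-n/2}$. The map $(v,g)\mapsto v-g$ from $N\times\mathbb R^\Gamma$ to $\mathbb R^n$ multiplies volume by $|\det V_\Gamma|$. So the ellipsoid

$$\{u+v-g:\ v\in N,\ g\in\mathbb R^\Gamma,\ \|v\|^2+\|g\|^2\le\tfrac14\}$$

lies in the ball of radius 2 and fills at least a fraction $2^{-n/2}4^{-n}\ge6^{-n}$ of it. The ε-net theorem gives a set $Y_0$ of size $O(n^36^n)$ meeting all such ellipsoids. If $y=u+v-g\in Y_0$, take $z=u+v$. ■

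### B.2 Proof of Proposition 3.5

*Step 1, the point set.* Let $h=1/(q^2\sqrt m)$. For each set $\Gamma$ of $m$ coordinates, define a coarse and a fine grid,

$$G_1^\Gamma=\{g\in qh\mathbb Z^\Gamma:\|g\|\le2\},\qquad G_2^\Gamma=h\{0,\dots,q-1\}^\Gamma,$$

and let $Y=\bigcup_\Gamma\big((Y_0+G_1^\Gamma)\cup G_2^\Gamma\big)$. Rounding coordinates up to multiples of $qh$ writes each $g\in h\mathbb Z^\Gamma$ with $\|g\|\le1$ as $g_1-g_2$, with $g_i\in G_i^\Gamma$. Therefore

$$y+g\text{ is zero or a difference of }Y\quad\text{whenever }y\in Y_0,\ g\in h\mathbb Z^\Gamma,\ \|g\|\le1.\tag{S3}$$

The cubes of side $qh$ centred on $G_1^\Gamma$ lie in an $m$-ball of radius 3, whose volume is at most $(3\sqrt{2\pi e/m})^m$. Thus $|G_1^\Gamma|\le(13q)^m$, and $n|Y|\le a^nq^m$ for an absolute $a$.

Take $L=n$, so that the only small subspace is zero and $Y_F=Y$. Let $\mathcal X=x(\mathcal D)$ and $J=q^4/2$. Suppose that a procedure is $(J,\beta)$-reproducible on $\Lambda\mathcal X$, and take $H,H'$ from Proposition 3.4.

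*Step 2, agreement forces overlap.* Choose a subspace $N(H)\subseteq\ker H$ of codimension $m$, as a measurable function of $\ker H$. Suppose that the forms of $H$ and $H'$ $J$-agree. Rescale $H'$ so that $\lambda=1$ in (2), and consider the case $\operatorname{tr}H'\le\operatorname{tr}H$. Put $N=N(H')$.

For a unit $u\in N$, take $z=y+g$ from Lemma B.1. Round the coordinates of $g$ independently and without bias to adjacent multiples of $h$. The error $\xi$ has mean zero, coordinate variances at most $h^2/4$, and norm at most $h\sqrt m\le\frac14$. So (S3) applies to $z+\xi$. Since $H'z=0$,

$$z^THz\le\mathbb E_\xi\,(z+\xi)^TH(z+\xi)\le J\,\mathbb E_\xi\,\xi^TH'\xi\le\tfrac14Jh^2\operatorname{tr}H.$$

Let $\mu=\|H^{1/2}\Pi_N\|$. As $u-z\in N$ and $\|u-z\|\le\frac12$, we get $\mu\le\frac12(Jh^2\operatorname{tr}H)^{1/2}+\frac12\mu$. Because $H$ has rank at most $m$,

$$\operatorname{tr}(H\Pi_N)\le m\mu^2\le mJh^2\operatorname{tr}H=\tfrac12\operatorname{tr}H.$$

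Thus agreement implies either $\operatorname{tr}(\bar H\,\Pi_{N(H')^\perp})\ge\frac12$ or the same inequality with $H$ and $H'$ exchanged. Both events are unaffected by the rescaling.

*Step 3, overlap is rare.* By independence and (a), $\mathbb E\operatorname{tr}(\bar H\,\Pi_{N(H')^\perp})\le m/n$. Markov's inequality bounds the probability of each event by $2m/n$. Agreement therefore has probability at most $4m/n\le\beta$, contradicting (b). ■

### B.3 Proof of Proposition 3.6

*Step 1, the point set.* Let $p=\lceil8m/(\beta b)\rceil$ and $n=pb$, so that $8m/\beta\le n\le9m/\beta$. Split the coordinates into $p$ blocks of size $b$. In the unit sphere of each block, take a maximal symmetric $\frac14$-separated set containing the coordinate vectors. It is a $\frac14$-net, and by volume comparison it has at most $9^b$ points. Let $Y$ be the union of these nets, and let $L=\lceil16b/\beta\rceil$. Then $L|Y|\le17n9^b/\beta\le C$.

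A difference of $Y$ involves at most two blocks. So a small $F$ involves at most $2n/L\le\beta p/8$ blocks. Call the other blocks *intact*. If $y$ is in the net of an intact block and $y'\ne y$, then $y-y'$ has a nonzero component in that block. Hence all intact nets lie in $Y_F$.

Let $\mathcal X=x(\mathcal D)$, $\epsilon=\frac\beta{100}\sqrt{b/m}$ and $J=1+\epsilon$. Suppose that a procedure is $(J,\beta)$-reproducible on $\Lambda\mathcal X$, and take $F$ and $H$ from Proposition 3.4.

*Step 2, restriction to the intact blocks.* Let $\Pi$ project onto these blocks. By (a) and Markov's inequality, $\operatorname{tr}(\bar H(I-\Pi))>\frac12$ has probability at most $\beta/4$. Put

$$B=\Pi H\Pi/\operatorname{tr}(\Pi H\Pi)\quad\text{if }\operatorname{tr}(\bar H\Pi)\ge\tfrac12,$$

and $B=0$ otherwise. Then $\mathbb EB\preceq2I_n/n$.

With probability greater than $\beta/2$, the forms of $H,H'$ agree and $B,B'\ne0$. Each intact coordinate vector, doubled, is a difference of $Y_F$. So on this event the two normalizing traces also satisfy (2), with the same $\lambda$. It follows that

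$$J^{-2}z^TB'z\le z^TBz\le J^2z^TB'z\tag{S4}$$

for all $z=u\pm u'$ with $u,u'$ in intact nets. By Fubini's theorem we may fix a nonzero value $B'$ such that the event $\mathcal E$ on which $B$ satisfies (S4) has probability greater than $\beta/2$.

*Step 3, concentration near $B'$.* For $u$ in an intact net, $\frac\beta2u^TB'u\le J^2\,\mathbb E\,u^TBu\le4/n$. On $\mathcal E$, the matrix $D=B-B'$ satisfies $|z^TDz|\le3\epsilon\,z^TB'z$ for the vectors in (S4). Polarization gives

$$4|u^TDu'|\le6\epsilon\,(u^TB'u+u'^TB'u')\le\frac{96\epsilon}{\beta n}.$$

The spectral norm of a matrix is at most twice the maximum of its bilinear form on two $\frac14$-nets. So each $b\times b$ block of $D$ has norm at most $48\epsilon/(\beta n)$, and

$$\|D\|_F\le p\sqrt b\,\frac{48\epsilon}{\beta n}=\frac{48\epsilon}{\beta\sqrt b}<\frac1{2\sqrt m}.$$

Let $\Pi'$ project onto the range of $B'$, which has dimension at most $m$. On $\mathcal E$ we have $\operatorname{tr}(B\Pi')\ge1-\sqrt m\|D\|_F>\frac12$. Hence

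$$\beta/4<\mathbb E\operatorname{tr}(B\Pi')\le2m/n\le\beta/4,$$

a contradiction. ■

### B.4 Proof of Theorem 3.1(i)

Let $a_\beta=a^{5/\beta}$, so that $a^{\lceil4m/\beta\rceil}\le a_\beta^m$. If $C^{1/m}\ge2a_\beta$, apply Proposition 3.5 with $q=\lfloor C^{1/m}/a_\beta\rfloor$. Its factor satisfies

$$q^4/2-1\ge q^4/4\ge\Psi/(64a_\beta^4).$$

Otherwise $C^{4/m}\le(2a_\beta)^4$. Take $c\le(\beta^2/153)^2$ and $b=\min\{m,\lfloor\frac12\log_9(C/m)\rfloor\}$. Then $b\ge1$ and $153\,m\,9^b/\beta^2\le C$, so Proposition 3.6 applies. Moreover, $b/m$ is at least an absolute constant times $\min\{1,\log(C/m)/m\}$. Decreasing $c$ completes the proof. ■

## C PROOFS OF THE UPPER BOUNDS AND OF THE COROLLARY

### C.1 Proof of Theorem 3.1(ii)

Fix a unit vector $u$, and let $\zeta,\zeta'$ be the values of $\|T^Tu\|^2$ in two runs. Multiply them by independent $\chi^2_d$ variables $W,W'$. The products $U,U'$ are independent $\chi^2_m$ variables. Since $\Pr(W\ge W')=\frac12$, Chernoff's bound with $t=(J-1)/(4J)$ gives

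$$\Pr(\zeta\ge J\zeta')\le2\,\mathbb Ee^{t(U-JU')}=2\Big(1+\frac{(J-1)^2}{4J}\Big)^{-m/2}.$$

Put $Q=(2C^2/(1-\beta))^{2/m}$, $\kappa=Q-1$ and $J=1+4\kappa+2\sqrt\kappa$. Then $(J-1)^2\ge4J\kappa$. Summing over the $K$ pairs and both orders, the runs fail to agree with probability at most $4KQ^{-m/2}<1-\beta$.

Since $\kappa\le Q\min\{1,\log Q\}$, we have $J-1\le6Q\min\{1,\sqrt{\log Q}\}$. This is at most $c'\Psi$, because $\log C\le100\log(C/m)$. ■

### C.2 Proof of Theorem 3.1(iii)

We use Jain's theorem [10]. For $0<\epsilon<\frac12$, any $C$ points of Euclidean space admit a linear embedding of distortion at most $1+\epsilon$ into dimension $O(\epsilon^{-2}\log(2+\epsilon^2C))$.

Take $\epsilon=a_1\sqrt{\log(C/m)/m}$. For a large absolute $a_1$, this dimension is at most $m$. Also $\epsilon<\frac12$ when $c$ is small, since $C\ge1/c$ and $m>C^{0.99}$. Thus each $x\in\Omega$ has a matrix $X\in\mathbb R^{d\times m}$ with

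$$(1+\epsilon)^{-1}<\frac{\|X^T(x_i-x_j)\|}{\|x_i-x_j\|}<(1+\epsilon)^2\quad\text{for all pairs}.\tag{S5}$$

The same $X$ works near $x$. By a partition of unity there is therefore a continuous $\omega:\Omega\to(0,\infty)$ such that each $x$ has a solution of (S5) with $\|X\|\le\omega(x)$.

Project the columns of this solution onto the span of the differences of $x$. Choose $V\in\mathcal S$ orthogonal to that span, which is possible as $d\ge2C$. Then

$$T_x=X/\omega(x)+V\big(I_m-X^TX/\omega(x)^2\big)^{1/2}$$

lies in $\mathcal S$. The matrix $\omega(x')T_x$ satisfies (S5) at every $x'$ in some neighbourhood $U_x$ of $x$.

Let $(\psi_\ell)$ be a locally finite partition of unity with $\psi_\ell$ supported in $U_{x^{(\ell)}}$. At input $x$, return $T_{x^{(\ell)}}$ with probability $\psi_\ell(x)$. This is a procedure, and its runs always $(1+\epsilon)^6$-agree. ■

If $m\ge C-1$, take $\omega=1$ and let the range of $T_x$ contain all differences of $x$. The last step then gives agreement within any $J>1$.

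### C.3 Proof of Corollary 4.1

*Step 1, the jump.* Suppose that no such $x$ exists. By the Lebesgue number lemma there is $\delta>0$ such that $\rho_{ij}(x')\le J\rho_{ij}(x'')$ for all pairs whenever $\|x'-x''\|<2\delta$. Choose $\alpha>1$ with $\alpha^2J<1+c\Psi$.

By positivity, each $x'$ is the centre of a ball of radius less than $\delta$ on which the ratios of the fixed projection $T(x')$ stay within a factor $\alpha$ of $\rho(x')$. Mix these projections by a partition of unity, as in C.2. Two runs of the resulting procedure always $(1+c\Psi)$-agree, contradicting Theorem 3.1(i).

*Step 2, the weights.* At the point $x$ just found, $\rho$ is discontinuous. By compactness of $\mathcal S$, there is a sequence $x^{(k)}\to x$ with $T(x^{(k)})\to T'$ and $r(T';x)\ne\rho(x)$. If the weights were continuous at $x$, these two ratio vectors would differ by a constant. Name them $r$ and $r'$ so that $r_{ij}=r'_{ij}+t$ with $t>0$.

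For any projection $T$ and any $\gamma$ with $\sum_i\gamma_i=0$,

$$\sum_{i<j}\gamma_i\gamma_j\,r_{ij}(T;x)=-\frac1{sm}\Big\|\sum_i\gamma_iT^Tx_i\Big\|^2.$$

Since $m\le C-2$, we can choose $\gamma\ne0$ that makes this sum zero for $r$. It is nonpositive for $r'$. Hence $0\le t\sum_{i<j}\gamma_i\gamma_j=-t\|\gamma\|^2/2$, a contradiction. ■

## D RELATED WORK

**Singularities of data analysis.** Ellis [6] shows by topological arguments that plane fitting and linear classification have singularities, and he studies their size and severity. He assumes that the method answers correctly on designated perfect fits. Meulemans, Verbeek and Wulms [15] rule out continuous stateless approximations of the planar principal component. Theorem 3.1 assumes only that class means stay distinct, and it finds the order of the instability in $C$ and $m$.

**Replicability.** The idea of using a fixed-point theorem to find an input on which a randomized learner is undecided comes from [3, 4]. Those works bound the probability of identical outputs, or the length of a list containing the output. Our bound concerns approximate agreement, up to factors polynomial in $C$. Weakly continuous measure-valued rules, as in Definition 2.1, also appear in [5].

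**Dimension reduction.** Random projection gives the classical upper bounds on distortion [11, 14], and Appendix C.1 adapts that calculation to two runs. The lower bounds of [2, 13], matched in [10], compare an embedding with the original distances. Appendix C.2 shows that faithful linear embeddings yield reproducible procedures. Theorem 3.1(i) therefore implies the linear Johnson–Lindenstrauss lower bound for small distortion and $m\le cC$, and extends it to methods that may distort the input arbitrarily. The block nets of Appendix B.3 follow a construction used to approximate a ball by polytopes [12].
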